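\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Truncated Gauss-Newton methods keep the optimal\\ convergence ball under majorant condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Gauss-Newton like methods for nonlinear least squares problems in which each linear system is treated by the conjugate gradient or the minimal residual method (for instance by LSQR or LSMR), stopped after an arbitrary positive number of iterations. Under a majorant condition, we prove that the error decreases at every step and tends to zero on an explicit ball, which depends neither on the stopping rule nor on the condition number. No forcing term, damping or line search is needed. For zero-residual problems, the truncated Gauss-Newton method has exactly the optimal convergence radius of the exact method. The same is true of the truncated Newton method for minimization, and is false for Newton-GMRES. The proof rests on a new bound for the distance from a Krylov iterate to an arbitrary point.
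\end{abstract}

\section{Introduction}
Let $F:\Omega\to\Y$ be continuously differentiable, where $\X$ and $\Y$ are real Hilbert spaces and $\Omega\subseteq\X$ is open. We are concerned with the {\it nonlinear least squares} problem
\begin{equation}\label{eq:p}
\min_{x\in\Omega}\;\|F(x)\|^2 .
\end{equation}
An {\it inexact Gauss-Newton like method} for \eqref{eq:p} has the form
$$
x_{k+1}=x_k+S_k,\qquad B_kS_k=-F'(x_k)^*F(x_k)+r_k,\qquad k=0,1,\ldots,
$$
where $B_k$ approximates $H_k:=F'(x_k)^*F'(x_k)$ and $r_k$ is the residual left by an inner solver. The exact Gauss-Newton method corresponds to $B_k=H_k$ and $r_k=0$.

For exact methods and zero-residual problems, the largest ball on which convergence can be guaranteed is known. If $F'$ has Lipschitz constant $K$ and $\beta=\|F'(x_*)^\dagger\|$ at the solution $x_*$, its radius is $2/(3\beta K)$. See Traub and Wo\'zniakowski \cite{TW} and Wang \cite{Wang} for Newton's method, and Ferreira, Gon\c calves and Oliveira \cite{FGO1} for the Gauss-Newton method under a majorant condition. Large problems do not allow exact steps, and so the question is how much of this ball survives an early termination of the inner solver.

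Dembo, Eisenstat and Steihaug \cite{DES} showed that inexact Newton methods converge locally whenever the relative residuals stay below a constant less than one. Their neighbourhood is not explicit, and in general it shrinks as the condition number grows. Explicit balls were obtained by Chen \cite{Chen}, by Ferreira, Gon\c calves and Oliveira \cite{FGO2}, whose paper is our starting point, and by Gon\c calves \cite{G}. Following Morini \cite{Mor}, the last two papers require, for some invertible operators $P_k$, that
\begin{equation}\label{eq:morini}
\|P_kr_k\|\le\theta_k\|P_kF'(x_k)^*F(x_k)\|,\qquad \theta_k\cond(P_kH_k)\le\vartheta<1 .
\end{equation}
When $P_k=I$ and $\cond F'(x_k)=10^4$, this asks for a relative residual below $10^{-8}$ from the first step on. Even then the radius is smaller than that of the exact method. The final section of \cite{FGO2} notes that \eqref{eq:morini} may be too restrictive for badly conditioned problems. Other analyses of truncated Gauss-Newton and Newton methods, such as \cite{BBN,GLN,YG}, also impose an accuracy test or a minimum number of inner iterations.

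We show that, for the inner solvers commonly used on \eqref{eq:p}, condition \eqref{eq:morini} can be removed altogether. Suppose that $B_k=H_k$ and that $S_k$ is the result of any number $m_k\ge1$ of iterations of LSQR \cite{PS} or LSMR \cite{FS1}. Then the method converges, with decreasing error, on the whole ball given in \cite{FGO1} for the {\it exact} method. For zero-residual problems this ball is optimal, so truncation costs nothing in the convergence radius. The theorem also covers positive definite approximations $B_k$, under the norm conditions used in \cite{FGO2}. It cannot be derived from the size of the residual alone: with any fixed forcing term, Newton-GMRES has no convergence ball that is uniform in the condition number.

The main tool is an inequality for linear systems. Let $B$ be positive definite, $\mu=1/\|B^{-1}\|$, and let $s_m$, $m\ge1$, be a conjugate gradient or minimal residual iterate for $Bd=g$, started at zero. We prove that there is $\delta\in[0,1)$ such that
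\begin{equation}\label{eq:key0}
\|s_m-y\|^2\le\delta\|y\|^2+\frac{1-\delta}{\mu}\,\ip{B(d-y)}{d-y}\qquad\text{for every } y\in\X .
\end{equation}
For $y=d$, the decrease of the error goes back to Hestenes and Stiefel \cite{HS}; see Fong and Saunders \cite{FS2} for the minimal residual method. In a nonlinear problem the relevant point is $y=x_*-x_k$, which does not solve the linear system. The closest result that we know for such points is due to Hanke \cite{Han}. In the setting of ill-posed problems, he showed that the inner conjugate gradient iterates approach the solution as long as the residual stays sufficiently above the linearization and data errors. This requires stopping early enough, whereas \eqref{eq:morini} requires stopping late enough. Inequality \eqref{eq:key0} holds for every $m$. Hucker, Rei\ss{} and Stark \cite{HRS} also bound all conjugate gradient iterates, in the energy norm and up to constant factors. An optimal radius needs the norm of $\X$ and the exact constants in \eqref{eq:key0}.

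Section~\ref{sec:not} fixes the notation. The main theorem is stated in Section~\ref{sec:main}, prepared in Sections~\ref{sec:maj}--\ref{sec:rel} and proved in Section~\ref{sec:proof}. Section~\ref{sec:ex} shows the role of its hypotheses. Section~\ref{sec:spec} treats the Lipschitz case, including a rate of convergence and a semi-local criterion, then analytic functions and minimization. Section~\ref{sec:fin} discusses the scope of the results.

\subsection{Notation and auxiliary results}\label{sec:not}
We write $B(a,t)$ for the open ball with center $a$ and radius $t$. All linear operators are bounded. If $A$ is injective with closed image, then $A^\dagger:=(A^*A)^{-1}A^*$ and $\cond A:=\|A\|\|A^\dagger\|$, and $AA^\dagger$ is the orthogonal projector onto the image of $A$. Self-adjoint operators are ordered by $\preceq$. We call $B$ {\it positive definite} if it is self-adjoint and $B\succeq\mu I$ for some $\mu>0$. For $M\succeq0$ we put $\|y\|_M^2:=\ip{My}{y}$. We shall use the identity
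\begin{equation}\label{eq:K}
\min_{z\in\X}\left\{\|z\|^2+\|y-z\|_M^2\right\}=\|y\|^2_{M(I+M)^{-1}},
\end{equation}
where the minimum is attained at $z=M(I+M)^{-1}y$.

Let $B$ be positive definite, $g\in\X$, $d:=B^{-1}g$ and $m\ge1$. A {\it Krylov step of order $m$} for the system $BS=g$ is either of the vectors
\begin{equation}\label{eq:krylov}
s_m:=\operatorname{argmin}\left\{\|d-s\|_{B^p}:\ s\in\operatorname{span}\{g,Bg,\ldots,B^{m-1}g\}\right\},\qquad p\in\{1,2\}.
\end{equation}
This is the $m$-th conjugate gradient iterate if $p=1$ and the $m$-th minimal residual iterate if $p=2$. For the normal equations of a linear least squares problem, these are the iterates of LSQR (or CGLS) and of LSMR, respectively.

The first lemma belongs to the perturbation theory of pseudo-inverses, cf.\ Wedin \cite{Wed}.

\begin{lemma}\label{lem:pert}
Let $A,J:\X\to\Y$ be linear, with $A$ injective and of closed image. Put $\beta=\|A^\dagger\|$ and suppose that $\|J-A\|\le\epsilon<1/\beta$. Then $J^*J\succeq(1/\beta-\epsilon)^2I$. If $A^*b=0$, then $\|JJ^\dagger b\|\le\beta\epsilon\|b\|$.
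\end{lemma}
\begin{proof}
Since $\|v\|\le\beta\|Av\|$, we have $\|Jv\|\ge(1/\beta-\epsilon)\|v\|$ and $\|Jv-Av\|\le\beta\epsilon\|Av\|$. For $v\ne0$, the second inequality shows that the sine of the angle between $Av$ and $Jv$ is at most $\beta\epsilon$. Hence the distance from $Jv$ to the line spanned by $Av$ is at most $\beta\epsilon\|Jv\|$. As $b$ is orthogonal to this line, $|\ip{b}{Jv}|\le\beta\epsilon\|b\|\|Jv\|$ for all $v$, which is the last assertion.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $B$ and $H$ be positive definite, with
\begin{equation}\label{eq:omega}
\|B^{-1}H\|\le\omega_1,\qquad \|B^{-1}H-I\|\le\omega_2 .
\end{equation}
Then $(1-\omega_2)B\preceq H\preceq\omega_1B$. Moreover, if $\lambda\ge0$ and $W=B(B+\lambda I)^{-1}$, then
$$
\|(B^{-1}H-I)y\|_W\le\omega_2\|y\|_W,\qquad y\in\X .
$$
\end{lemma}
\begin{proof}
The operators $B^{-1}H$ and $N:=B^{-1}H-I$ are self-adjoint for the inner product $\ip{B\cdot}{\cdot}$. Their operator norms with respect to $\|\cdot\|_B$ are thus their spectral radii, which are at most $\omega_1$ and $\omega_2$. This gives the first assertion. The second is trivial if $\lambda=0$. If $\lambda>0$, apply \eqref{eq:K} with $M=B/\lambda$. For every $z$,
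$$
\|Ny\|_W^2\le\|Nz\|^2+\|N(y-z)\|_M^2\le\omega_2^2\left(\|z\|^2+\|y-z\|_M^2\right),
$$
and it remains to minimize over $z$.
\end{proof}

\section{Local analysis for truncated Gauss-Newton like methods}\label{sec:main}
Our main result is the following theorem. It contains no hypothesis on the residuals of the linear systems.

\begin{theorem}\label{th:main}
Let $\Omega\subseteq\X$ be open and $F:\Omega\to\Y$ continuously differentiable. Let $x_*\in\Omega$ be such that $F'(x_*)^*F(x_*)=0$ and $F'(x_*)$ is injective with closed image. Given $R>0$, put
$$
c:=\|F(x_*)\|,\qquad\beta:=\|F'(x_*)^\dagger\|,\qquad\kappa:=\sup\{t\in[0,R):B(x_*,t)\subset\Omega\}.
$$
Assume that a continuously differentiable function $f:[0,R)\to\mathbb R$ satisfies
\begin{equation}\label{eq:maj}
\|F'(x)-F'(x_*+\tau(x-x_*))\|\le f'(\|x-x_*\|)-f'(\tau\|x-x_*\|)
\end{equation}
for $x\in B(x_*,\kappa)$ and $\tau\in[0,1]$, together with
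\begin{itemize}
\item[{\bf h1)}] $f(0)=0$ and $f'(0)=-1$;
\item[{\bf h2)}] $f'$ is strictly increasing;
\item[{\bf h3)}] $\alpha:=\limsup_{t\downarrow0}c\beta^2[f'(t)+1]/t<1$.
\end{itemize}
Let $\omega_1>0$ and $\omega_2\ge0$ satisfy $\omega_1\alpha+\sqrt2\,\omega_2<1$. Define $\nu:=\sup\{t\in[0,R):\beta[f'(t)+1]<1\}$,
$$
q(t):=\beta\,\frac{tf'(t)-f(t)+c\beta[f'(t)+1]}{t[1-\beta(f'(t)+1)]},\qquad Q(t):=\omega_1q(t)+\sqrt2\,\omega_2,\qquad 0<t<\nu,
$$
$$
\rho:=\sup\{t\in(0,\nu):\ Q<1\text{ on }(0,t]\},\qquad r:=\min\{\kappa,\rho\}.
$$
Take $x_0\in B(x_*,r)$ and arbitrary integers $m_k\ge1$. Let $x_{k+1}=x_k+S_k$, where $S_k$ is a Krylov step of order $m_k$ for
\begin{equation}\label{eq:method}
B_kS=-F'(x_k)^*F(x_k),\qquad k=0,1,\ldots,
\end{equation}
and $B_k$ is any positive definite operator such that, with $H_k:=F'(x_k)^*F'(x_k)$,
$$
\|B_k^{-1}H_k\|\le\omega_1,\qquad\|B_k^{-1}H_k-I\|\le\omega_2 .
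$$
Then $\{x_k\}$ is well defined, stays in $B(x_*,r)$ and converges Q-linearly to $x_*$. Whenever $x_k\ne x_*$, the number $Q_k:=Q(\|x_k-x_*\|)$ is less than one and
\begin{equation}\label{eq:main}
\|x_{k+1}-x_*\|^2\le\left[Q_k^2+(1-Q_k^2)\Big(1-\frac1{\cond B_k}\Big)^{m_k}\right]\|x_k-x_*\|^2 .
\end{equation}
If $c=\omega_2=0$, $\omega_1=1$ and $\rho<\kappa$, then $r$ is the best possible convergence radius under these hypotheses, for every choice of $\{m_k\}$.
\end{theorem}

\begin{remark}
We call the case $B_k=H_k$, $\omega_1=1$, $\omega_2=0$ the {\it truncated Gauss-Newton method}. The radius given in \cite{FGO1,FGO2} for the exact method is obtained from ours by replacing $c$ with $\sqrt2\,c$. The two coincide if $c=0$, and ours is at least as large if $c>0$. In particular, for $B_k=H_k$ our ball contains those of \cite{FGO2,G} for every $\vartheta$. As in \cite{G}, we do not need $f'$ to be convex.
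\end{remark}

\begin{remark}
Since the $m_k$ are arbitrary, the theorem covers a fixed budget of inner iterations, as well as the first test in \eqref{eq:morini} with any $P_k$ and any $\theta_k<1$. The condition number and the stopping rule affect the speed in \eqref{eq:main}, but not the ball.
\end{remark}

The hypotheses of Theorem~\ref{th:main} are in force until the end of Section~\ref{sec:proof}.

\subsection{The majorant function}\label{sec:maj}
Since $\Omega$ is open, $\kappa>0$. We now check the other constants. Put $\sigma(t):=1/\beta-[f'(t)+1]$.

\begin{proposition}\label{pr:maj}
The constants $\nu$ and $\rho$ are positive, $\sigma$ is positive and decreasing on $[0,\nu)$, and $\sup_{(0,t]}Q<1$ for each $t\in(0,\rho)$. If $\rho<R$, then $\rho<\nu$ and $Q(\rho)=1$.
\end{proposition}
\begin{proof}
The statements on $\nu$ and $\sigma$ follow from {\bf h1}, {\bf h2} and the continuity of $f'$. By {\bf h1}, $f'(t)-f(t)/t\to0$ as $t\downarrow0$, so
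$$
\limsup_{t\downarrow0}Q(t)=\omega_1\alpha+\sqrt2\,\omega_2<1 .
$$
Since $Q$ is continuous on $(0,\nu)$, this gives $\rho>0$ and the bound on the supremum. Let $\rho<R$. If $\rho=\nu$, then $\sigma(\rho)=0$, while $\rho f'(\rho)-f(\rho)>0$ by strict convexity. Then $Q(t)\to\infty$ as $t\uparrow\rho$, a contradiction. Hence $\rho<\nu$, and continuity gives $Q(\rho)=1$.
\end{proof}

\subsection{The inner iteration}\label{sec:inner}
This section concerns only a linear system $BS=g$, with $B$ positive definite. We use the notation of \eqref{eq:krylov}, with $p$ fixed, and put
$$
\mu:=1/\|B^{-1}\|,\qquad s_0:=0,\qquad u_j:=d-s_j .
$$
We prove the following stronger form of \eqref{eq:key0}. The vector $v$ will account for the nonlinearity of $F$, and $w$ for the replacement of $H_k$ by $B_k$.

\begin{theorem}\label{th:key}
For each $m\ge1$ there is $\delta$, with $0\le\delta\le(1-1/\cond B)^m$, such that the operators
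$$
T:=\frac{1-\delta}{\mu}\,B,\qquad W:=T(T+\delta I)^{-1}
$$
have the following property. For all $y,v,w\in\X$ with $d-y=v+w$,
\begin{equation}\label{eq:key}
\|s_m-y\|^2\le\|y\|^2-\|y\|_W^2+\left(\|v\|_T+\sqrt2\,\|w\|_W\right)^2 .
\end{equation}
\end{theorem}

Since $T\succeq(1-\delta)I$, we also have $W\succeq(1-\delta)I$. Therefore \eqref{eq:key} with $w=0$ implies \eqref{eq:key0}.

We begin with the description of the errors $u_j$ by orthogonal polynomials. Assume $g\ne0$, and let $\ell\le\infty$ be the dimension of $\operatorname{span}\{B^jd:j\ge0\}$. By the spectral theorem, the form
$$
[\varphi,\psi]:=\ip{B^{p+1}\varphi(B)d}{\psi(B)d}
$$
on real polynomials is the $L^2$ product of a finite positive measure on $[\mu,\|B\|]$ whose support has $\ell$ points. We use the following classical facts \cite[Chapters II and III]{Sz}. For each integer $j\le\ell$ there is a unique monic polynomial $\psi_j$ of degree $j$ orthogonal to all polynomials of lower degree. For $j<\ell$ its zeros lie in $(\mu,\|B\|)$, and
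$$
\psi_{j+1}(z)=(z-a_j')\psi_j(z)-b_j'\psi_{j-1}(z),\qquad b_j'\ge0,\quad b_0'=0 .
$$
If $\ell<\infty$, the zeros of $\psi_\ell$ are the points of the support.

Put $\varphi_j:=\psi_j/\psi_j(0)$. The vector $d-\varphi_j(B)d$ lies in $\operatorname{span}\{g,\ldots,B^{j-1}g\}$, and the relations $[\varphi_j,z^i]=0$, $i<j$, are the optimality conditions of \eqref{eq:krylov}. Hence $u_j=\varphi_j(B)d$ for $j\le\ell$, and $u_j=0$ for $j\ge\ell$. As $\psi_j(0)$ has the sign $(-1)^j$ and $\varphi_j(0)=1$, the recurrence becomes
\begin{equation}\label{eq:rec}
\varphi_j-\varphi_{j+1}=a_jz\varphi_j+b_j(\varphi_{j-1}-\varphi_j),\qquad a_j>0,\quad b_j\ge0,\quad b_0=0,\quad j<\ell .
\end{equation}
Finally $u_j\to0$, because $\|u_j\|_{B^p}\le\|(I-B/\|B\|)^jd\|_{B^p}$ by \eqref{eq:krylov}.

The sign properties in the next lemma are essentially those behind the monotonicity results of \cite{HS,Ste,FS2}. We give one proof for both methods.

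\begin{lemma}\label{lem:acute}
For $n\in\{0,1\}$, $0\le i\le m$ and $j\ge0$, we have $\ip{B^n(u_i-u_m)}{u_j}\ge0$.
\end{lemma}
\begin{proof}
By \eqref{eq:rec} and induction, $u_i-u_{i+1}$ is a nonnegative combination of $Bu_0,\ldots,Bu_i$; it is zero if $i\ge\ell$. So, for $i\le m$, the vector $u_i-u_m$ is a nonnegative combination of the vectors $Bu_0,Bu_1,\ldots$.

Suppose that $\ip{B^{n+1}u_i}{u_j}\ge0$ for all $i,j$. It follows that $\ip{B^n(u_i-u_m)}{u_j}\ge0$ for all $i\le m$ and all $j$. Letting $m\to\infty$, we get $\ip{B^nu_i}{u_j}\ge0$ for all $i,j$. The supposition holds for $n=p$ by orthogonality, and therefore it holds for $n=p,p-1,\ldots,0$.
\end{proof}

The second lemma is a Christoffel--Darboux computation at the lower end of the spectrum.

\begin{lemma}\label{lem:avg}
Let $1\le m<\ell$ and $\delta:=\varphi_m(\mu)$. Then $0<\delta\le(1-1/\cond B)^m$, and there is a convex combination $\bar u$ of $u_0,\ldots,u_{m-1}$ such that
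$$
\delta d-u_m=\frac{1-\delta}{\mu}(B-\mu I)\bar u .
$$
\end{lemma}
\begin{proof}
For $j\le m$, the number $\delta_j:=\varphi_j(\mu)$ is a product of $j$ factors $1-\mu/z$ with $\mu<z<\|B\|$. This gives $\delta_j>0$ and the bound on $\delta$. Put $C_j:=\delta_{j+1}\varphi_j-\delta_j\varphi_{j+1}$ for $j<m$. Using \eqref{eq:rec} at $z$ and at $\mu$, we find
$$
C_j=\delta_j(\varphi_j-\varphi_{j+1})-(\delta_j-\delta_{j+1})\varphi_j=a_j\delta_j(z-\mu)\varphi_j+b_jC_{j-1},
$$
where the last term is absent for $j=0$. Thus $C_j/(z-\mu)$ is a nonnegative combination of $\varphi_0,\ldots,\varphi_j$. Telescoping gives
$$
\delta-\varphi_m=\delta\sum_{j<m}\frac{C_j}{\delta_j\delta_{j+1}}=(z-\mu)\sum_{j<m}c_j\varphi_j,\qquad c_j\ge0 .
$$
Setting $z=0$ shows that $\sum_jc_j=(1-\delta)/\mu$. Now substitute $B$ for $z$ and apply the identity to $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:key}]
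If $s_m=d$, take $\delta=0$. Then $T\succeq I=W$, and \eqref{eq:key} follows from the triangle inequality. Otherwise $g\ne0$ and $m<\ell$. Take $\delta$ and $\bar u$ from Lemma~\ref{lem:avg}, and put
$$
u:=u_m,\qquad\bar s:=d-\bar u,\qquad M:=T-(1-\delta)I\succeq0,\qquad V:=I-W .
$$
The operators $T,W,V,M$ are functions of $B$, so they commute. We have
\begin{equation}\label{eq:alg}
I+M=T+\delta I=TW^{-1},\qquad V=\delta(I+M)^{-1},\qquad\delta d-u=M\bar u .
\end{equation}
The vectors $\bar u$, $\bar u-u$ and $\bar s$ are convex combinations of the vectors $u_i$, $u_i-u_m$ and $u_0-u_i$, $i<m$, respectively. Hence Lemma~\ref{lem:acute} gives
\begin{equation}\label{eq:signs}
\xi:=\ip{u}{\bar u-u}\ge0,\qquad\ip{Tu}{\bar u-u}\ge0,\qquad\ip{\bar s}{\bar u}\ge0 .
\end{equation}
Consider the convex quadratic function
\begin{equation}\label{eq:Psi}
\Psi(z):=\|z-u\|^2-\|d-z\|_V^2=\|z\|_W^2+2\ip ez-D,
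\end{equation}
where $e:=Vd-u$ and $D:=\|d\|_V^2-\|u\|^2$. Since $\Psi(d-y)=\|s_m-y\|^2-\|y\|^2+\|y\|_W^2$, we have to bound $\Psi(v+w)$.

\smallskip
{\it Step 1: $\Psi(z)+\xi\le\|z\|_T^2$ for all $z$.} Put $y=d-z$. Expanding the squares and using $\delta d-u=M\bar u$, we obtain
\begin{align*}
\delta\|y\|^2+\|z\|_T^2-\|z-u\|^2
&=\delta\|d\|^2-\|u\|^2-2\ip{M\bar u}{z}+\|z\|_M^2\\
&=\delta\|d\|^2-\|u\|^2-\ip{\delta d-u}{\bar u}+\|z-\bar u\|_M^2\\
&=\xi+\delta\ip d{\bar s}+\|y-\bar s\|_M^2 .
\end{align*}
By \eqref{eq:signs}, $\ip d{\bar s}\ge\|\bar s\|^2$. As $\delta\le1$, it follows from \eqref{eq:K} and \eqref{eq:alg} that the last line is at least
$$
\xi+\delta\|y\|^2_{M(I+M)^{-1}}=\xi+\delta\|y\|^2-\|y\|_V^2 .
$$
Cancelling $\delta\|y\|^2$ proves the claim.

\smallskip
{\it Step 2: $\Psi(z)\le2\|z\|_W^2$ for all $z$.} We have $T-W=WM\preceq WT$. So Step 1 and \eqref{eq:Psi} give $D-\xi\ge2\ip ez-\|z\|^2_{WT}$ for all $z$. The choice $z=(WT)^{-1}e$ yields
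\begin{equation}\label{eq:low}
D-\xi\ge\ip{T^{-1}W^{-1}e}{e},
\end{equation}
and in particular $0\le\xi\le D$. Next, $Vd=u+e$ and \eqref{eq:alg} imply
$$
\delta D=\|u+e\|_{I+M}^2-\delta\|u\|^2=\|u\|_T^2+2\ip{u}{(I+M)e}+\ip{TW^{-1}e}{e}.
$$
Here $(I+M)e=\delta d-u-Mu=M(\bar u-u)$, so $\ip u{(I+M)e}\ge-(1-\delta)\xi$ by \eqref{eq:signs}. Therefore
\begin{equation}\label{eq:high}
\delta D+2(1-\delta)\xi\ge\ip{TW^{-1}e}{e}.
\end{equation}
Add \eqref{eq:low} and \eqref{eq:high}, and use $T+T^{-1}\succeq2I$ and $0\le\xi\le D$:
$$
2\|e\|_{W^{-1}}^2\le(1+\delta)D+(1-2\delta)\xi\le2D .
$$
Consequently $2\ip ez\le\|e\|^2_{W^{-1}}+\|z\|_W^2\le D+\|z\|_W^2$, and the claim follows from \eqref{eq:Psi}.

\smallskip
{\it Step 3.} For $0<\tau<1$, convexity and the two previous steps give
$$
\Psi(v+w)\le\tau\Psi\Big(\frac v\tau\Big)+(1-\tau)\Psi\Big(\frac w{1-\tau}\Big)\le\frac{\|v\|_T^2}{\tau}+\frac{2\|w\|_W^2}{1-\tau}.
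$$
The infimum of the right hand side over $\tau$ is $(\|v\|_T+\sqrt2\,\|w\|_W)^2$.
\end{proof}

We record the consequence that will be applied at each outer step.

\begin{lemma}\label{lem:step}
Let $B$ and $H$ be positive definite operators satisfying \eqref{eq:omega}, with $H\succeq\sigma^2I$ and $\sigma>0$. Let $g,y\in\X$ and $q\ge0$ satisfy
$$
\|H^{-1}g-y\|_H\le q\sigma\|y\|,\qquad Q:=\omega_1q+\sqrt2\,\omega_2\le1 .
$$
Then a Krylov step $s_m$ of order $m$ for $BS=g$ satisfies
$$
\|s_m-y\|^2\le\left[Q^2+(1-Q^2)(1-1/\cond B)^m\right]\|y\|^2 .
$$
\end{lemma}
\begin{proof}
Put $z=H^{-1}g-y$, $v=B^{-1}Hz$ and $w=(B^{-1}H-I)y$, so that $d-y=v+w$. Take $\delta,T,W$ from Theorem~\ref{th:key}. By Lemma~\ref{lem:interp}, $B^{-1}\preceq\omega_1H^{-1}$ and $\sigma^2\le\omega_1\mu$. Hence
$$
\|v\|_T^2=\frac{1-\delta}\mu\ip{B^{-1}Hz}{Hz}\le\frac{1-\delta}\mu\,\omega_1\|z\|_H^2\le(1-\delta)\omega_1^2q^2\|y\|^2\le\omega_1^2q^2\|y\|_W^2 .
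$$
The same lemma, with $\lambda=\delta\mu/(1-\delta)$, gives $\|w\|_W\le\omega_2\|y\|_W$. By \eqref{eq:key},
$$
\|s_m-y\|^2\le\|y\|^2-(1-Q^2)\|y\|_W^2\le[Q^2+(1-Q^2)\delta]\,\|y\|^2 .
$$
The bound on $\delta$ completes the proof.
\end{proof}

\subsection{Relationship between the majorant function and the nonlinear function}\label{sec:rel}
Lemma~\ref{lem:step} requires a bound on the error of the exact step in the norm $\|\cdot\|_H$, which is stronger than the usual bound in the norm of $\X$. The majorant condition supplies it at no extra cost. As in \cite{FGO1,FGO2}, we start from the linearization error
$$
E(x):=F(x_*)-F(x)-F'(x)(x_*-x).
$$

\begin{lemma}\label{lem:rel}
Let $0<t:=\|x-x_*\|<\min\{\nu,\kappa\}$, $H:=F'(x)^*F'(x)$ and $g:=-F'(x)^*F(x)$. Then
$$
\|E(x)\|\le tf'(t)-f(t),\qquad H\succeq\sigma(t)^2I,\qquad\|H^{-1}g-(x_*-x)\|_H\le q(t)\sigma(t)\,t .
$$
\end{lemma}
\begin{proof}
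We have $E(x)=\int_0^1[F'(x)-F'(x_*+\tau(x-x_*))](x-x_*)\,d\tau$, so the first bound follows by integrating \eqref{eq:maj}. Put $J=F'(x)$ and $y=x_*-x$. Taking $\tau=0$ in \eqref{eq:maj} gives $\|J-F'(x_*)\|\le f'(t)+1<1/\beta$. Lemma~\ref{lem:pert} then yields the second bound, and also $\|JJ^\dagger F(x_*)\|\le c\beta[f'(t)+1]$. Finally,
$$
J(H^{-1}g-y)=-JJ^\dagger[F(x)+Jy]=JJ^\dagger[E(x)-F(x_*)].
$$
The norm of this vector is $\|H^{-1}g-y\|_H$, and it is at most $tf'(t)-f(t)+c\beta[f'(t)+1]=q(t)\sigma(t)t$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}
\begin{proof}
Put $t_k:=\|x_k-x_*\|$. If $x_k=x_*$, the right hand side of \eqref{eq:method} vanishes and the sequence stays at $x_*$. Suppose that $0<t_k\le t_0<r$. By Proposition~\ref{pr:maj}, $Q_k\le\bar Q:=\sup_{(0,t_0]}Q<1$. By Lemma~\ref{lem:rel}, we may apply Lemma~\ref{lem:step} with $y=x_*-x_k$, $\sigma=\sigma(t_k)$ and $q=q(t_k)$. Since $S_k-y=x_{k+1}-x_*$, this gives \eqref{eq:main}, and hence $t_{k+1}<t_k$. By induction, the sequence is well defined and stays in $B(x_*,r)$.

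We have $\|F'(x_k)\|\le\|F'(x_*)\|+1/\beta$ and $H_k\succeq\sigma(t_0)^2I$. Thus Lemma~\ref{lem:interp} gives
$$
\cond B_k\le C:=\frac{\omega_1}{1-\omega_2}\left(\frac{\|F'(x_*)\|+1/\beta}{\sigma(t_0)}\right)^2 .
$$
By \eqref{eq:main}, $t_{k+1}^2\le[1-(1-\bar Q^2)/C]\,t_k^2$, which proves Q-linear convergence.

For the last assertion we use the scalar example of \cite[Lemma 16]{FGO1}. Let $c=\omega_2=0$, $\omega_1=1$ and $\rho<\kappa$. By Proposition~\ref{pr:maj}, $\rho<\nu$ and $q(\rho)=1$. The function
$$
h(x):=x/\beta-\operatorname{sgn}(x)\,[f(|x|)+|x|],\qquad|x|<\kappa,
$$
has $h(0)=0$ and $h'(x)=\sigma(|x|)$. It satisfies the hypotheses with $x_*=0$ and the same $\beta$ and $f$. In dimension one every Krylov step is exact, so the iteration is $x\mapsto x-h(x)/h'(x)=-q(|x|)x$. Starting from $\rho$, it alternates between $\rho$ and $-\rho$.
\end{proof}

\subsection{The role of the hypotheses}\label{sec:ex}
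The first example shows that the choice of the inner solver is essential.

\begin{example}\label{ex:gmres}
Fix a forcing term $\theta\in(0,1)$, put $a=1/\theta$, and consider
$$
F(y,z)=(ay+Lz,\ \sin y),\qquad x_*=(0,0),\qquad x_0=\Big(0,\frac{\pi(1+a^2)}{aL}\Big),\qquad L>0 .
$$
The derivative $F'$ has Lipschitz constant one. As $L\to\infty$ we have $\beta\to1$ and $x_0\to x_*$, so the radius $2/(3\beta)$ of the truncated Gauss-Newton method (Theorem~\ref{th:lip} below) tends to $2/3$.

Put $J=F'(x_0)$. The first GMRES iterate for $JS=-F(x_0)$ is the multiple of $F(x_0)$ with the smallest residual, namely $S_0=(-\pi,0)$. Its residual is $F(x_0)+JS_0=(\pi/a,-\pi)$, and
$$
\frac{\|F(x_0)+JS_0\|}{\|F(x_0)\|}=\frac1{\sqrt{1+a^2}}<\theta,\qquad
\frac{\|J^*[F(x_0)+JS_0]\|}{\|J^*F(x_0)\|}\le\frac1{1+a^2}<\theta .
$$
Thus $S_0$ passes both the test of \cite{DES} and the first test in \eqref{eq:morini} with $P_0=I$. If the next step is exact, as it is after two GMRES iterations, then $x_2=(-\pi,a\pi/L)$, which is another zero of $F$. Hence no fixed positive forcing term, by itself, guarantees a radius depending only on $\beta$ and $f$.
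\end{example}

\begin{example}\label{ex:omega}
The factor $\sqrt2$ in front of $\omega_2$ cannot be replaced by $1$. Let $B=\diag(1,2,4)$, $d=(1,1,\epsilon)$ and $m=2$. The two normal equations of \eqref{eq:krylov} remain nonsingular at $\epsilon=0$, so $\varphi_2(z)\to(1-z)(1-z/2)$ and $\varphi_2(4)\to3$ as $\epsilon\to0$. Fix $\epsilon>0$ with $\varphi_2(4)>1$. Then the third coordinate of $s_2$ is negative.

For $0<\omega_2<1$, put $H=\diag(1,2,4(1-\omega_2))$, $F(x)=H^{1/2}x$, $B_0=B$ and $x_0=-H^{-1}Bd$. Then $x_*=0$, $c=0$, $S_0=s_2$, and \eqref{eq:omega} holds with $\omega_1=1$. But
$$
\|x_1\|^2-\|x_0\|^2=\|s_2\|^2+2\ip{s_2}{x_0}\to+\infty\qquad\text{as }\omega_2\uparrow1 .
$$
By homogeneity, for $\omega_2$ close to one no ball centered at $x_*$ is invariant.
\end{example}

\begin{example}
The bound $1$ in {\bf h3}, familiar from the asymptotic theory of the exact method \cite[Section 10.2]{DS}, cannot be raised. For $F(x)=(x,\,c+x^2/2)$, $x_*=0$ and $f(t)=t^2/2-t$, we have $\alpha=c$. The iteration is $x\mapsto x(x^2/2-c)/(1+x^2)$, for which $x_*$ is repelling if $c>1$.
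\end{example}

\section{Special cases}\label{sec:spec}
In this section $F$, $x_*$, $c$, $\beta$ and $\kappa$ are as in the first lines of Theorem~\ref{th:main}, unless stated otherwise.

\subsection{Convergence results under Lipschitz condition}

\begin{theorem}\label{th:lip}
Suppose that $F'$ has Lipschitz constant $K>0$ on $B(x_*,\kappa)$, that $\alpha:=c\beta^2K<1$ and that $\omega_1\alpha+\sqrt2\,\omega_2<1$. Then the conclusions of Theorem~\ref{th:main} hold with
$$
q(t)=\frac{\alpha+\beta Kt/2}{1-\beta Kt},\qquad
\rho=\frac{2(1-\omega_1\alpha-\sqrt2\,\omega_2)}{\beta K(2+\omega_1-2\sqrt2\,\omega_2)} .
$$
In particular, the truncated Gauss-Newton method converges to $x_*$, for all $m_k\ge1$, whenever
\begin{equation}\label{eq:lipball}
\|x_0-x_*\|<\min\left\{\kappa,\ \frac{2(1-c\beta^2K)}{3\beta K}\right\}.
\end{equation}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} with $f(t)=Kt^2/2-t$ and solve $Q(t)<1$. For this $f$, the function $h$ used in Section~\ref{sec:proof} has a $K$-Lipschitz derivative, so the optimality statement holds within the present class.
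\end{proof}

We can now say what a forcing term contributes. For the truncated Gauss-Newton method, let $\Pi_k$ be the orthogonal projector onto the image of $F'(x_k)$, and put
$$
\theta_k:=\frac{\|\Pi_k[F(x_k)+F'(x_k)S_k]\|}{\|\Pi_kF(x_k)\|},\qquad x_k\ne x_* .
$$
This is the relative residual in \eqref{eq:morini} with $P_k=H_k^{-1/2}$, and it is that of \cite{DES} if $F'(x_k)$ is invertible. Condition \eqref{eq:morini} would require $\theta_k<1/\cond F'(x_k)$. In the next theorem, any bound $\theta_k\le\theta<1$ gives a linear rate independent of the condition number, after a logarithmic delay.

\begin{theorem}\label{th:rate}
Under the hypotheses of Theorem~\ref{th:lip}, apply the truncated Gauss-Newton method from a point $x_0\ne x_*$ satisfying \eqref{eq:lipball}. Put $\chi:=\cond F'(x_*)$ and $\eta:=1-\alpha-\frac32\beta K\|x_0-x_*\|\in(0,1)$. As long as $x_k\ne x_*$, we have $\theta_k\le1$ and
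\begin{equation}\label{eq:rate}
\|x_k-x_*\|\le\|x_0-x_*\|\exp\Bigg(-\frac{\eta^4}{28}\Bigg[\sum_{j<k}(1-\theta_j^2)-\frac2{\eta^2}\ln\frac{3\chi^2}{\eta}\Bigg]\Bigg).
\end{equation}
\end{theorem}
\begin{proof}
Replacing $F$ by $z\mapsto\beta^2KF(x_*+z/(\beta K))$ only translates and rescales the iterates. So we may assume $x_*=0$, $\beta=K=1$ and $c=\alpha$. Consider one step $x_+=x+S$ with $x\ne0$, dropping the index $k$. Put
$$
t=\|x\|,\quad t_+=\|x_+\|,\quad J=F'(x),\quad H=J^*J,\quad d=-J^\dagger F(x),\quad y=-x,
$$
and write $\sigma=1-t$, $q=q(t)$. Then $1-c-3t/2\ge\eta$, and so $q\le1-\eta$. By Lemma~\ref{lem:rel},
\begin{equation}\label{eq:dH}
\|\Pi F(x)\|=\|d\|_H\ge(1-q)\sigma t=(1-c-3t/2)\,t\ge\eta t .
\end{equation}
Lemma~\ref{lem:acute} gives $\ip S{d-S}\ge0$ and $\ip{HS}{d-S}\ge0$. In particular, $\theta=\|d-S\|_H/\|d\|_H\le1$.

We first bound the length of the step. The function $\Lambda(z):=\|z\|^2-\|S-z\|^2$ is affine, and $\Lambda(d)\ge\|S\|^2$. The point $y':=y+\frac\eta2(y-d)$ satisfies
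$$
\|d-y'\|_H\le(1+\eta/2)q\sigma t\le(1-\eta q/2)\sigma t\le\sigma\|y'\|,
$$
because $(1+\eta)q\le1$ and $\|y-d\|\le qt$. Hence $\Lambda(y')\ge0$ by \eqref{eq:key0}. Since $y=(2y'+\eta d)/(2+\eta)$,
\begin{equation}\label{eq:length}
t^2-t_+^2=\Lambda(y)\ge\frac\eta3\,\|S\|^2 .
\end{equation}

Next we estimate $\Phi:=\|F(x)\|^2-c^2$. Write $F(x)=F(0)+F'(0)x+G$ with $\|G\|\le t^2/2$. As $F'(0)^*F(0)=0$, we have $\Phi=2\ip{F(0)}G+\|F'(0)x+G\|^2$. Using $t<2/3$ and $c<1\le\chi=\|F'(0)\|$, we get
\begin{equation}\label{eq:Phi}
\eta t^2\le[(1-t/2)^2-c]\,t^2\le\Phi\le[(\chi+t/2)^2+c]\,t^2\le3\chi^2t^2 .
\end{equation}
Also $\|(I-\Pi)F(x)\|\le\|F(x)+Jy\|\le c+t^2/2$, and $c+t^2\le1$. Together with \eqref{eq:dH}, this gives
\begin{equation}\label{eq:PL}
\Phi\le\|d\|_H^2+t^2\le2\|d\|_H^2/\eta^2 .
\end{equation}

Let $\Phi_+$ be the value of $\Phi$ at $x_+$. We have $\|F(x)+JS\|^2=\|F(x)\|^2-(1-\theta^2)\|d\|_H^2$ and $\|F(x_+)\|\le\|F(x)+JS\|+\|S\|^2/2$. Moreover $\|F(x)\|\le c+\sqrt\Phi$ and $\|S\|\le2t$. Therefore
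$$
\Phi_+\le\Phi-(1-\theta^2)\|d\|_H^2+(1+\sqrt\Phi)\|S\|^2 .
$$
By \eqref{eq:Phi}, $(1+\sqrt\Phi)/\Phi\le2/(\eta t^2)$. If $x_+\ne0$, divide by $\Phi$ and use \eqref{eq:length}, \eqref{eq:PL} and the inequality $\ln z\le z-1$:
$$
\ln\frac{\Phi_+}\Phi\le-\frac{\eta^2}2(1-\theta^2)+\frac6{\eta^2}\Big(1-\frac{t_+^2}{t^2}\Big)\le-\frac{\eta^2}2(1-\theta^2)+\frac{12}{\eta^2}\ln\frac t{t_+}.
$$
Summing over the first $k$ steps, and using \eqref{eq:Phi} at $x_0$ and $x_k$, we obtain
$$
\frac{\eta^2}2\sum_{j<k}(1-\theta_j^2)\le\ln\frac{3\chi^2}\eta+\Big(2+\frac{12}{\eta^2}\Big)\ln\frac{\|x_0\|}{\|x_k\|}.
$$
Since $2+12/\eta^2\le14/\eta^2$, this implies \eqref{eq:rate}.
\end{proof}

The local theorem also gives a criterion that does not involve the solution.

\begin{corollary}\label{cor:semi}
Let $F:\Omega\to\Y$ be continuously differentiable, let $F'(x_0)$ be invertible, and put $\beta_0:=\|F'(x_0)^{-1}\|$. Suppose that $F'$ has Lipschitz constant $K>0$ on $B(x_0,1/(\beta_0K))\subset\Omega$ and that
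$$
h_0:=\beta_0K\|F'(x_0)^{-1}F(x_0)\|<8/25 .
$$
Then, for all $m_k\ge1$, the truncated Gauss-Newton method starting at $x_0$ converges to a zero of $F$.
\end{corollary}
\begin{proof}
Since $h_0<1/2$, Kantorovich's theorem \cite[12.6.2]{OR} provides a zero $x_*$ with
$$
\|x_0-x_*\|\le\frac{1-\sqrt{1-2h_0}}{\beta_0K}<\frac2{5\beta_0K}.
$$
By Lemma~\ref{lem:pert}, $\beta<5\beta_0/3$. Moreover $F'$ is $K$-Lipschitz on $B(x_*,3/(5\beta_0K))$. Hence \eqref{eq:lipball} holds with $c=0$ and $\kappa=R=3/(5\beta_0K)$.
\end{proof}

\subsection{Convergence result under Smale's condition}

\begin{theorem}
Suppose that $F$ is analytic and that
$$
0<\gamma:=\sup_{n>1}\left\|\frac{F^{(n)}(x_*)}{n!}\right\|^{1/(n-1)}<\infty,\qquad\alpha:=2c\beta^2\gamma<1 .
$$
Take $R=1/\gamma$ and put $a:=2+3\beta-\alpha/2$. For all $m_k\ge1$, the truncated Gauss-Newton method converges to $x_*$, with decreasing error, whenever
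$$
\|x_0-x_*\|<\min\left\{\kappa,\ \frac{a-\sqrt{a^2-4(1+\beta)(1-\alpha)}}{2\gamma(1+\beta)}\right\}.
$$
\end{theorem}
\begin{proof}
As in \cite{FGO1}, take $f(t)=t/(1-\gamma t)-2t$, which satisfies {\bf h1}--{\bf h3}. For $t=\|x-x_*\|<\kappa$, the Taylor series of $F'$ at $x_*$ bounds the left hand side of \eqref{eq:maj} by
$$
\sum_{n\ge2}n(\gamma t)^{n-1}(1-\tau^{n-1})=f'(t)-f'(\tau t).
$$
For $0<t<\nu$ and $z=\gamma t$, we have
$$
q(t)=\frac{\beta z+\alpha(1-z/2)}{(1-z)^2-\beta z(2-z)},
$$
so $q(t)<1$ if and only if $(1+\beta)z^2-az+1-\alpha>0$. This polynomial is positive at $0$ and negative at $\gamma\nu$. Hence its smaller root is $\gamma\rho$, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Convergence result for the truncated Newton method}
When $F$ is the gradient of a function to be minimized, the inner solver is applied to the Newton equation itself. This is the truncated Newton method of Dembo and Steihaug \cite{DSt}, here taken with unit steps.

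\begin{theorem}
Assume the hypotheses of Theorem~\ref{th:main}, with $\Y=\X$, $F(x_*)=0$, $F'(x)$ self-adjoint for all $x\in\Omega$, and $F'(x_*)$ positive definite. Then all its conclusions remain valid if $H_k:=F'(x_k)$ and \eqref{eq:method} is replaced by $B_kS=-F(x_k)$.

In particular, let $B_k=F'(x_k)$, and let $F'$ be $K$-Lipschitz on $B(x_*,\kappa)$. Then Newton-CG and Newton-MINRES converge, with decreasing error and for all $m_k\ge1$, on the ball of radius $\min\{\kappa,2/(3\beta K)\}$ centered at $x_*$.
\end{theorem}
\begin{proof}
Let $0<t=\|x-x_*\|<r$, $H=F'(x)$, $g=-F(x)$ and $y=x_*-x$. Since $F'(x_*)\succeq I/\beta$, condition \eqref{eq:maj} gives $H\succeq\sigma(t)I$. Also $H^{-1}g-y=H^{-1}E(x)$, so by Lemma~\ref{lem:rel},
$$
\|H^{-1}g-y\|_H\le\|E(x)\|/\sqrt{\sigma(t)}\le q(t)\sqrt{\sigma(t)}\;t .
$$
Thus Lemma~\ref{lem:step} applies with $\sigma=\sqrt{\sigma(t)}$. The proof in Section~\ref{sec:proof} now goes through, with the square omitted in the definition of $C$ and with the same scalar example.
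\end{proof}

\section{Final remarks}\label{sec:fin}
A fixed positive definite preconditioner $G$ is covered by Theorem~\ref{th:main}. The preconditioned inner iteration is the ordinary one for the inner product $\ip{G\cdot}{\cdot}$, so it suffices to measure the ball and the constants in $\|\cdot\|_G$. The analysis does not cover inner preconditioners that change arbitrarily with $k$. It assumes exact arithmetic and inner iterations started at zero. Like the hypothesis of \cite{FGO1,FGO2}, condition \eqref{eq:maj} is not affine invariant.

The radius has been shown to be optimal for zero-residual problems with $B_k=H_k$. We make no such claim when $c>0$ or $\omega_2>0$. By Example~\ref{ex:omega}, the best factor in front of $\omega_2$ lies in $(1,\sqrt2\,]$, and we do not know its value. Nor do we know whether $8/25$ in Corollary~\ref{cor:semi} can be raised to Kantorovich's constant $1/2$.

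\begin{thebibliography}{99}

\bibitem{BBN} R.~Bollapragada, R.~H. Byrd, and J.~Nocedal. Exact and inexact subsampled Newton methods for optimization. {\em IMA J. Numer. Anal.}, 39(2):545--578, 2019.

\bibitem{Chen} J.~Chen. The convergence analysis of inexact Gauss-Newton methods for nonlinear problems. {\em Comput. Optim. Appl.}, 40(1):97--118, 2008.

\bibitem{DES} R.~S. Dembo, S.~C. Eisenstat, and T.~Steihaug. Inexact Newton methods. {\em SIAM J. Numer. Anal.}, 19(2):400--408, 1982.

\bibitem{DSt} R.~S. Dembo and T.~Steihaug. Truncated-Newton algorithms for large-scale unconstrained optimization. {\em Math. Programming}, 26:190--212, 1983.

\bibitem{DS} J.~E. Dennis, Jr. and R.~B. Schnabel. {\em Numerical methods for unconstrained optimization and nonlinear equations}. SIAM, Philadelphia, 1996.

\bibitem{FGO1} O.~P. Ferreira, M.~L.~N. Gon\c calves, and P.~R. Oliveira. Local convergence analysis of the Gauss-Newton method under a majorant condition. {\em J. Complexity}, 27(1):111--125, 2011. Numbering as in arXiv:1003.5004.

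\bibitem{FGO2} O.~P. Ferreira, M.~L.~N. Gon\c calves, and P.~R. Oliveira. Local convergence analysis of inexact Gauss-Newton like methods under majorant condition. {\em J. Comput. Appl. Math.}, 236(9):2487--2498, 2012. arXiv:1008.1916.

\bibitem{FS1} D.~C.-L. Fong and M.~A. Saunders. LSMR: an iterative algorithm for sparse least-squares problems. {\em SIAM J. Sci. Comput.}, 33(5):2950--2971, 2011.

\bibitem{FS2} D.~C.-L. Fong and M.~A. Saunders. CG versus MINRES: an empirical comparison. {\em SQU J. Sci.}, 17(1):44--62, 2012.

\bibitem{G} M.~L.~N. Gon\c calves. Local convergence of inexact Gauss-Newton like methods for injective-overdetermined systems of equations under a majorant condition. arXiv:1306.6937, 2013.

\bibitem{GLN} S.~Gratton, A.~S. Lawless, and N.~K. Nichols. Approximate Gauss-Newton methods for nonlinear least squares problems. {\em SIAM J. Optim.}, 18(1):106--132, 2007.

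\bibitem{Han} M.~Hanke. Regularizing properties of a truncated Newton-CG algorithm for nonlinear inverse problems. {\em Numer. Funct. Anal. Optim.}, 18:971--993, 1997.

\bibitem{HS} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. {\em J. Res. Nat. Bur. Standards}, 49:409--436, 1952.

\bibitem{HRS} L.~Hucker, M.~Rei\ss, and T.~Stark. Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542, 2025.

\bibitem{Mor} B.~Morini. Convergence behaviour of inexact Newton methods. {\em Math. Comp.}, 68:1605--1613, 1999.

\bibitem{OR} J.~M. Ortega and W.~C. Rheinboldt. {\em Iterative solution of nonlinear equations in several variables}. Academic Press, New York, 1970.

\bibitem{PS} C.~C. Paige and M.~A. Saunders. LSQR: an algorithm for sparse linear equations and sparse least squares. {\em ACM Trans. Math. Software}, 8(1):43--71, 1982.

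\bibitem{Ste} T.~Steihaug. The conjugate gradient method and trust regions in large scale optimization. {\em SIAM J. Numer. Anal.}, 20(3):626--637, 1983.

\bibitem{Sz} G.~Szeg\H{o}. {\em Orthogonal polynomials}. Amer. Math. Soc., Providence, fourth edition, 1975.

\bibitem{TW} J.~F. Traub and H.~Wo\'zniakowski. Convergence and complexity of Newton iteration for operator equations. {\em J. ACM}, 26(2):250--258, 1979.

\bibitem{Wang} X.~Wang. Convergence of Newton's method and uniqueness of the solution of equations in Banach space. {\em IMA J. Numer. Anal.}, 20(1):123--134, 2000.

\bibitem{Wed} P.-\AA. Wedin. Perturbation theory for pseudo-inverses. {\em BIT}, 13:217--232, 1973.

\bibitem{YG} N.~Yudin and A.~Gasnikov. Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355, 2026.

\end{thebibliography}
\end{document}
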